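\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,titlesec,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\titleformat{\subsection}[runin]{\normalfont\itshape}{\thesubsection\hspace{8pt}}{3pt}{}[.]

\newcommand\RR{\mathbb{R}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\A{\mathbb{A}}
\newcommand\Law{\mathcal{L}}
\newcommand\Z{\mathcal{Z}}
\newcommand\E{\mathcal{E}}
\newcommand\B{\mathcal{B}}
\newcommand\ind{\mathbf{1}}
\newcommand\id{\mathrm{id}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Multiple and singular stationary distributions\\ of Elo rating systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cortez and Tossounian proved that Elo ratings converge to a unique stationary distribution, of full support, when $KL<1$. Here $K$ is the step size and $L$ is the Lipschitz constant of the function $b$ that predicts the score. They left open whether this distribution has a density. We give examples, with two players and no draws, that limit how far their results can be improved. First, for every value of $KL$ larger than $1$, there are a piecewise affine $b$ and a pair of skills with infinitely many mutually singular stationary distributions. This threshold is exact: uniqueness still holds at $KL=1$, for any number of players. Second, for the usual logistic $b$, nearly equal skills and $KL$ near $0.45$, the stationary distribution is singular, of dimension at most $0.996$. Third, for a $C^1$-generic $b$ it is singular for every rational $K<1/L$, however small, and almost every pair of skills.
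\end{abstract}

\section{Introduction}

\subsection{Elo rating}

Consider a league of $N$ players with ratings $x=(x^1,\ldots,x^N)$. If player $i$ obtains the score $s\in[-1,1]$ against player $j$, the Elo rule replaces $x$ by
\begin{equation}\label{eq:rule}
\E_{i,j,s}(x)=x+K\{s-b(x^i-x^j)\}(e_i-e_j),
\end{equation}
where $e_i$ is the $i$-th basis vector. The constant $K>0$ is the \emph{$K$-factor}, and $b$ is an odd, increasing, $L$-Lipschitz function. The usual choice is the \emph{logistic} $b(u)=\tanh(Lu)$. When opponents and scores are random, the ratings form a Markov chain, the \emph{Elo process}. We call the scores \emph{binary} if they take only the values $\pm1$, so that every game is won or lost.

\subsection{Relevant literature, main results, and methodology}

Aldous \cite{aldous} proved that the Elo process converges in law to a unique stationary distribution $\pi$, and Olesker-Taylor and Zanetti \cite{OZ} obtained rates for a version with capped ratings. Our starting point is the work of Cortez and Tossounian \cite{CT}. Under assumptions \ref{A1}--\ref{A5} below, they prove exponential convergence to $\pi$ in Wasserstein distance, and show that $\pi$ has full support. Their argument uses the condition $KL<1$, under which \eqref{eq:rule} does not increase distances. Recently, Nozawa \cite{nozawa} proved uniqueness for a logistic model with rating-based matching, under a condition that reads $KL\le1$ in our notation.

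One may suspect that uniqueness needs no such condition. Indeed, for any $K$, a long winning streak moves the ratings arbitrarily far by arbitrarily small steps, which leaves no obvious room for two equilibria. Our first result shows that the condition is needed, and that the constant $1$ is exact.

\begin{theorem}[threshold for uniqueness]\label{thm:threshold}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Assume \ref{A1}--\ref{A3}, \ref{A5} and $KL\le1$. For every $N\ge2$, the Elo process has exactly one stationary distribution.
\item Let $K,L>0$ satisfy $KL>1$. There are a piecewise affine function $b$ satisfying \ref{A2} and a pair of skills for which the two-player Elo process with binary scores has infinitely many mutually singular, purely atomic, stationary distributions.
\end{enumerate}
\end{theorem}

Part (i) only adds the endpoint $KL=1$ to what is known. For part (ii), we make all slopes and intercepts lie in $\ZZ[1/6]$, and arrange that the process contracts on average both $2$-adically and $3$-adically. It then has an equilibrium on each of infinitely many classes of rational numbers. The closest earlier example we know is due to Peign\'e and Woess \cite{PW}: a reflected affine recursion with dyadic coefficients, expanding on average, with infinitely many mutually singular invariant laws. The difficulty here is that the two Elo maps are translates of each other, have all their slopes in $[1-2KL,1)$, and may therefore expand by only an arbitrarily small factor.

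We next turn to the regularity of $\pi$ when $KL<1$. The simulations in \cite{CT} use two players, binary scores, the logistic function with $L=0.5$, and values of $K$ up to $1.2$. They suggest that $\pi$ has a density, smooth for small $K$ and rougher for larger $K$, and the question is listed as open in \cite[Section 6]{CT}. It has a negative answer in that very setting, at $K=0.9$.

\begin{theorem}[the logistic function]\label{thm:logistic}
Consider two players with binary scores and $b(u)=\tanh(Lu)$, and let $p$ be the probability that the first player wins. For all $(KL,p)$ in a neighborhood of $(0.45,1/2)$, the distribution $\pi$ has no atoms and is carried by a set of Hausdorff dimension at most $0.996$.
\end{theorem}

The proof uses the standard bound of dimension by entropy over Lyapunov exponent, as in Lyons \cite{lyons} and Nicol, Sidorov and Broomhead \cite{NSB}. The work lies in showing that the exponent exceeds $\log2$, which it does only narrowly. Convexity reduces this to a short table of values of elementary functions. Singular laws with Cantor support occur for other nonlinear recursions with binary noise \cite{khomidov}, whereas here the support is the whole line.

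For small $K$ the exponent is $O(K)$, far below the entropy, so this obstruction disappears. Nevertheless, no smallness condition on $K$ yields a density under the assumptions of \cite{CT}. Let $\B_L$ be the set of odd $C^1$ functions $b$ with $0<b'\le L$, $b(+\infty)=1$ and $b'(+\infty)=0$, with the distance given by the norm $\|b\|_\infty+\|b'\|_\infty$. It is a $G_\delta$ subset of a complete metric space, hence a Baire space.

\begin{theorem}[generic singularity]\label{thm:generic}
For each $L>0$ there is a dense $G_\delta$ set of functions $b\in\B_L$ with the following property. For two players with binary scores and winning probability $p$, the distribution $\pi$ is singular with respect to Lebesgue measure
\begin{enumerate}[label=(\roman*)]
\item for every rational $K\in(0,1/L)$, for all rational $p$ and Lebesgue-almost all $p$ in $(0,1)$;
\item for all $(K,p)$ in a dense $G_\delta$ subset of $(0,1/L)\times(0,1)$.
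\end{enumerate}
\end{theorem}

In particular, such functions exist arbitrarily $C^1$-close to the logistic. For comparison, a linear $b$ with $p=1/2$ would make $\pi$ a Bernoulli convolution with ratio $\lambda=1-2KL$. These are singular for certain algebraic $\lambda$ \cite{erdos,openai}, but have a density for almost every $\lambda\in(1/2,1)$ \cite{solomyak}, and a continuous density for $\lambda=1-1/q$ with $q$ a large integer \cite{KK}. We know of no singular examples with $\lambda$ arbitrarily close to $1$.

Theorem \ref{thm:generic} is an analogue of the results of Campbell and Quas \cite{CQ} and Avila and Bochi \cite{AB} for a single $C^1$ map, and follows their Baire category scheme; see also \cite{SV} for self-similar measures. In our case one function $b$ has to perturb two heavily overlapping maps at once. We achieve this by conjugating both maps by the primitive of a Riesz product. A simpler singular example, valid for every $N$ but requiring $KL\ge1/2$, is given in Proposition \ref{prop:allN}.

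\subsection{Assumptions and definitions}

Let $\Z_N=\{x\in\RR^N:\sum_ix^i=0\}$. At each step, the Elo process $(X_t)_{t\ge0}$ draws a uniform pair $i\ne j$ and an independent copy $s$ of a score $S^{ij}$, and moves to $\E_{i,j,s}(X_t)$. The assumptions of \cite{CT} are as follows.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The initial ratings $X_0$ and the vector of skills $\rho$ lie in $\Z_N$.
\item\label{A2} The function $b$ is odd and $L$-Lipschitz, $b(+\infty)=1$, and on each compact interval its difference quotients have a positive lower bound.
\item\label{A3} $S^{ij}=-S^{ji}\in[-1,1]$ and $\EE[S^{ij}]=b(\rho^i-\rho^j)$.
\item\label{A4} $KL<1$.
\item\label{A5} The support of each $S^{ij}$ contains $-1$ and $1$.
\end{enumerate}
The normalization $b(+\infty)=1$ is implicit in \cite{CT}. The \emph{natural coupling} runs two copies of the process with the same pairs and scores. Piecewise affine functions are continuous and have finitely many pieces in each bounded interval.

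For two players with binary scores, we work with $D_t=X^1_t-X^2_t$, which satisfies
\begin{equation}\label{eq:D}
D_{t+1}=g(D_t)+aS_t,\qquad a=2K,\qquad g=\id-ab.
\end{equation}
The signs $S_t$ are independent, with $\PP(S_t=1)=p$. Choosing $\rho$ amounts to choosing $p\in(0,1)$, through $b(\rho^1-\rho^2)=2p-1$. We write $f_\pm=g\pm a$, and use the letter $\mu$ for stationary laws of \eqref{eq:D}. Multiplying $D_t$ by $c>0$ replaces $(K,b)$ by $(cK,b(\cdot/c))$ and preserves $KL$. We may therefore normalize either $a=1$ or $L=1$.

\subsection{Plan of the paper}

Section \ref{sec:basic} proves Theorem \ref{thm:threshold}(i) and the continuity of $\mu$ in the parameters. Sections \ref{sec:multiple}, \ref{sec:logistic} and \ref{sec:generic} prove Theorems \ref{thm:threshold}(ii), \ref{thm:logistic} and \ref{thm:generic}, respectively. These three sections are independent of each other, and each has its own notation. Section \ref{sec:conclusion} collects some remaining questions.

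\section{The Elo process for \texorpdfstring{$KL\le1$}{KL at most 1}}\label{sec:basic}

We begin with a quadratic estimate of the kind used in \cite[Section 4]{CT}. Put
\[
\Psi(x)=\frac1{N(N-1)}\sum_{i\ne j}(x^i-x^j-\rho^i+\rho^j)\{b(x^i-x^j)-b(\rho^i-\rho^j)\}.
\]
Under \ref{A2}, $\Psi\ge0$ and $\Psi(x)\to\infty$ as $\|x\|\to\infty$ in $\Z_N$.

\begin{lemma}\label{lem:exist}
Assume \ref{A1} and \ref{A3}. Let $b:\RR\to[-1,1]$ be continuous and non-decreasing, with $\Psi\to\infty$ at infinity. For every $K>0$ there is a stationary distribution $\pi$ with $\int\Psi\,d\pi\le4K$.
\end{lemma}

\begin{proof}
Expanding the square gives $\EE_x\|X_1-\rho\|^2\le\|x-\rho\|^2-2K\Psi(x)+8K^2$. Start from $X_0=\rho$ and sum over time. Each Ces\`aro average of the laws $\Law(X_t)$ then gives $\Psi$ a mean of at most $4K$. These averages are tight, and any limit point is stationary because the maps \eqref{eq:rule} are continuous. The bound passes to the limit.
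\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(i)]
Existence follows from Lemma \ref{lem:exist}. Let $\pi$ and $\pi'$ be stationary. Taking a Ces\`aro limit from $\pi\otimes\pi'$, we obtain a stationary law $\Pi$ of the natural coupling with marginals $\pi$ and $\pi'$. Given $x,y$ and $i\ne j$, put
\[
d=(x^i-x^j)-(y^i-y^j),\qquad \Delta=b(x^i-x^j)-b(y^i-y^j).
\]
As in \cite[Section 2]{CT},
\[
\|\E_{i,j,s}(x)-\E_{i,j,s}(y)\|^2=\|x-y\|^2-2K\Delta(d-K\Delta),
\]
and $\Delta(d-K\Delta)\ge0$ because $KL\le1$. A stationary non-increasing sequence is almost surely constant. Hence
\begin{equation}\label{eq:rigid}
\Delta(d-K\Delta)=0\quad\text{on }\supp\Pi,\text{ for all }i\ne j.
\end{equation}
Since $b$ is strictly increasing, this means $d=K\Delta$. A game between $i$ and $j$ therefore changes $d$ into $d-2K\Delta=-d$.

By \ref{A5}, $\supp\Pi$ is invariant under applying $\E_{i,j,1}$ to both coordinates. Iterating this map sends both rating differences to $+\infty$, since $u\mapsto u+2K(1-b(u))$ is continuous and moves every point to the right. Thus $\Delta\to0$, while $K|\Delta|=|d|$ stays constant. So $d=0$ for every pair, $x=y$ on $\supp\Pi$, and $\pi=\pi'$.
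\end{proof}

In Section \ref{sec:generic} we need a slightly larger class of functions for the chain \eqref{eq:D}. Call $b$ \emph{truncated} if it is odd and $L$-Lipschitz and, for some $M>a$, is strictly increasing on $[-M,M]$ and constant on $[M,\infty)$, with $|2p-1|<b(M)<1$. Call $(K,b,p)$ \emph{regular} if $KL<1$, $0<p<1$, and $b$ either satisfies \ref{A2} or is truncated.

\begin{lemma}\label{lem:cont}
For a regular triple, the chain \eqref{eq:D} has a unique stationary law $\mu_{K,b,p}$. If regular triples $(K_n,b_n,p_n)$ converge to a regular triple $(K,b,p)$, with $b_n\to b$ locally uniformly, then $\mu_{K_n,b_n,p_n}\to\mu_{K,b,p}$ weakly.
\end{lemma}

\begin{proof}
Lemma \ref{lem:exist} gives existence. Uniqueness remains to be checked for truncated $b$. Since $KL<1$, \eqref{eq:rigid} gives $b(u)=b(v)$ for all $(u,v)$ in the support of a stationary coupling. Suppose $u<v$. Then both points lie in the same half-line outside $(-M,M)$, say $[M,\infty)$. Each loss translates both of them to the left by $a(1+b(M))<2a$, until the smaller one enters $(-M,M)$. At that point their values of $b$ differ, a contradiction. On the other half-line we use wins.

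For continuity, choose $R,c>0$ with $b(R)>|2p-1|+c$. The same inequality holds for $(b_n,p_n)$ when $n$ is large, and Lemma \ref{lem:exist} gives $c\int(|u|-R)_+\,d\mu_{K_n,b_n,p_n}\le4K_n$. The sequence is therefore tight. Its limit points are stationary for $(K,b,p)$, because the maps $f_\pm$ converge locally uniformly.
\end{proof}

\section{Multiple stationary distributions for \texorpdfstring{$KL>1$}{KL above 1}}\label{sec:multiple}

We normalize $a=1$, so that the hypothesis $KL>1$ becomes $L>2$. Let $\A=\ZZ[1/6]$, and let $\Gamma=\{\pm2^i3^j:i,j\in\ZZ\}$ be its group of units. Throughout this section $\ell\in\{2,3\}$, and $v_\ell$ is the $\ell$-adic valuation.

Call a piecewise affine function \emph{arithmetic} if its breakpoints lie in $\A$ and each branch has its slope in $\Gamma$ and its intercept in $\A$. This property is preserved by composition, and by inversion of homeomorphisms. For a prime $q\ge5$, put
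\[
C_q=(q^{-1}\A)\setminus\A.
\]
These countable sets are pairwise disjoint and contain neither $0$ nor any breakpoint. Every arithmetic function maps points of $C_q$ into $C_q$. We will find a stationary law on each $C_q$, in three steps:
\begin{itemize}
\item build a sawtooth function whose slopes have positive mean valuation at both $2$ and $3$;
\item choose $b$ so that, in a suitable coordinate, a winning streak moves by unit steps and the loss that ends it applies the sawtooth;
\item take $p$ close to $1$, so that this loss samples the slopes of the sawtooth almost uniformly, and deduce that denominators do not grow.
\end{itemize}

\begin{lemma}\label{lem:saw}
There are an integer $T\ge1$, a number $\kappa>1$ and an arithmetic function $Z:[0,\infty)\to[0,T+1]$ with integer breakpoints, such that:
\begin{enumerate}[label=(\alph*)]
\item $Z(\theta)=\theta+1$ on $[0,T]$, while on $[T+2,\infty)$ the function $Z$ is $T$-periodic with values in $[0,T]$;
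\item $-1<\kappa Z'\le L-1$;
\item for $\ell=2,3$, the integral of $v_\ell(Z')$ over one period is at least $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\log_23$ is irrational, there are positive integers $i,j,k,l$ such that $\alpha=2^i3^{-j}$ and $\beta=3^k2^{-l}$ satisfy $1<\alpha^3,\beta^3<\min(2,L-1)$. From $\alpha,\beta>1$ we get $d:=ik-jl>0$. With $x=k+l$ and $y=i+j$, we have $\alpha^x\beta^y=6^d$. Choose positive integers $P,Q$ with
\[
\frac PQ=\frac{\alpha^2x+\beta^2y}{x/\alpha+y/\beta}\le\max(\alpha^3,\beta^3)<2,
\]
and put $T=(P+Q)(x+y)$.

Let $Z(\theta)=\theta+1$ on $[0,T]$, and give $Z$ slope $-1/2$ on $[T,T+2]$, so that $Z(T+2)=T$. From there on, repeat four pieces with slopes $-1/\alpha$, $-1/\beta$, $\alpha^2$, $\beta^2$ and respective lengths $Px$, $Py$, $Qx$, $Qy$. The total descent equals the total ascent and is less than $T$, which gives (a). Any $\kappa\in(1,\min(\alpha,\beta))$ gives (b). The integral in (c) equals $(2Q-P)\,v_\ell(\alpha^x\beta^y)=(2Q-P)d\ge1$.
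\end{proof}

We now define $b$. It depends on an integer $n\ge2T+6$, a power of $2$, which will be chosen last. Constants called $C$ depend only on $Z$ and $\kappa$, and constants called $C_n$ may also depend on $n$.

By Dirichlet's theorem, for each $m\ge1$ there are integers $1\le k\le m$ and $i$ with $0<|k\log_23-i|<1/m$. The number $2^{-|k\log_23-i|}$ lies in $\Gamma\cap(2^{-1/m},1)$, and its valuations are at most $3m$ in absolute value. Taking $m$ to be a large fixed multiple of $j^2$, we obtain $\lambda_j\in\Gamma\cap(0,1)$ with
\[
\prod_{j\ge1}\lambda_j\ge1/\kappa,\qquad |v_\ell(\lambda_j)|\le Cj^2.
\]
For $k\ge0$, put
\[
\eta_k=\frac1{4n}\,\lambda_1\cdots\lambda_k\,2^{-\lfloor\log_2\max(1,k/n)\rfloor}\in\Gamma.
\]
This sequence decreases strictly to $0$, and its sum diverges because $\eta_k\ge1/(4\kappa k)$ for $k\ge n$. Moreover,
\begin{equation}\label{eq:eta}
\eta_0/\eta_k\le\kappa\quad(k\le n),\qquad |v_\ell(\eta_k/\eta_0)|\le Ck^3\quad(k\ge0).
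\end{equation}
Let $h$ be the odd arithmetic homeomorphism of $\RR$ with slope $\eta_k$ on $[k,k+1]$. Note that $h(n)\le1/4$.

Define an arithmetic function $r:[0,1]\to[0,h(T+1)]$ as follows. On $[0,h(n)]$, let $r=h\circ Z\circ h^{-1}$. Continue with slope $-1/2$ until the value $0$ is reached, which happens no later than at $3/4$. Fill the rest of $[0,1]$ with $2^i$ identical tents of slopes $\pm1/2$, where $i$ is so large that their height is at most $h(1)$. Then $r(0)=h(1)$ and $r(1)=0$. By Lemma \ref{lem:saw}(b) and \eqref{eq:eta}, $-1<r'\le L-1$.

Finally, let $g$ be the odd arithmetic function given by
\[
g(1-w)=r(w)\quad(0\le w\le1),\qquad g(1+w)=h(h^{-1}(w)+1)\quad(w\ge0),
\]
and let $b=\id-g$. On $(0,1)$, the slopes of $b$ are the numbers $1+r'\in(0,L]$. On $(1,\infty)$, they are the numbers $1-\eta_{k+1}/\eta_k\in(0,1)$. Also $b(1+h(k))=1-\eta_k\to1$. Hence $b$ satisfies \ref{A2}.

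We study \eqref{eq:D} through $\Theta_t=h^{-1}(g(D_t))$, which is the Markov chain
\begin{equation}\label{eq:Theta}
\Theta_{t+1}=h^{-1}\big(g(h(\Theta_t)+S_t)\big).
\end{equation}
We run it on $C_q$. Call step $t$ a \emph{repeat} if $S_t\Theta_t>0$, and a \emph{reversal} otherwise.

\begin{lemma}\label{lem:step}
Write $\theta=|\Theta_t|$. A repeat gives $\Theta_{t+1}=S_t(\theta+1)$. A reversal with $\theta\le n$ gives $\Theta_{t+1}=S_tZ(\theta)$. Every reversal gives $|\Theta_{t+1}|\le\max(T+1,\theta-n)$, and every step gives $|\Theta_{t+1}|\le\theta+1$. The affine branch $\Theta_{t+1}=\sigma_t\Theta_t+\beta_t$ used in \eqref{eq:Theta} satisfies
\begin{equation}\label{eq:heights}
|v_\ell(\sigma_t)|\le C(1+\theta)^3,\qquad -v_\ell(\beta_t)\le C_n(1+\theta)^3.
\end{equation}
\end{lemma}

\begin{proof}
The first two claims restate the definition of $g$. Consider a reversal. If $h(\theta)\le2$, then $g$ is evaluated in $[-1,1]$, so $|\Theta_{t+1}|\le T+1$. Otherwise
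\[
|\Theta_{t+1}|=h^{-1}(h(\theta)-2)+1\le\theta-8n+1,
\]
because $h'\le1/(4n)$. Together with $Z(\theta)\le\theta+1$, this proves both bounds on $|\Theta_{t+1}|$.

The slope $\sigma_t$ is $1$ for a repeat and $\pm Z'(\theta)$ for a reversal with $\theta\le n$. For a reversal with $\theta>n$, it is the product of at most two ratios $\eta_k/\eta_{k'}$, with $k,k'\le\theta+1$, and a factor $\pm1$, $\pm1/2$ or $\pm Z'$. So \eqref{eq:eta} gives the first bound in \eqref{eq:heights}.

For the second bound, consider the branch of $h$ on $[k,k+1]$, its inverse, and the branch of $g$ on $[1+h(k),1+h(k+1)]$. By \eqref{eq:eta} and the ultrametric inequality, their coefficients have valuations at least $-C_n(1+k)^3$. The branch used in \eqref{eq:Theta} is composed of a unit translation and three branches. Up to signs, each of these is either one of the above with $k\le\theta+1$, or one of the finitely many branches of $g$ on $[-1,1]$.
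\end{proof}

Let $I_q=C_q\cap[0,T+1]$. Starting from $\Theta_0=\theta\in I_q$, define
\[
\tau=\min\{t\ge2:\ S_{t-2}=-1,\ S_{t-1}=1,\ |\Theta_{t-2}|\le n-1\}.
\]
By Lemma \ref{lem:step}, $\Theta_{\tau-1}\in[-n,0)$, and hence $\Theta_\tau\in I_q$. Composing the branches up to time $\tau$, and using $|\Theta_t|\le T+1+t$ in \eqref{eq:heights}, we get
\begin{equation}\label{eq:cycle}
\Theta_\tau=\sigma\theta+\beta,\qquad |v_\ell(\sigma)|\le C\tau^4,\qquad -v_\ell(\beta)\le C_n\tau^4,
\end{equation}
where $\sigma=\sigma_0\cdots\sigma_{\tau-1}$. The following is the main estimate of this section.

\begin{lemma}\label{lem:drift}
One can choose $p$ and $n$ so that all moments of $\tau$ are bounded uniformly in $q$ and $\theta\in I_q$, and
\[
\EE_\theta[v_\ell(\sigma)]\ge\frac1{4T}\qquad\text{for all $q$, all $\theta\in I_q$ and $\ell=2,3$}.
\]
\end{lemma}

\begin{proof}
We first choose $p$. Let $J\ge0$ be the number of wins before the first loss, and let $J'\ge1$ be the length of the run of losses that follows. Put $\nu=v_\ell\circ Z'$, a bounded function, and
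\[
\Xi=\nu(\theta+J)+\nu\big(Z(\theta+J)+J'-1\big).
\]
This variable does not depend on $n$. By Lemma \ref{lem:saw}(a), the second term vanishes when $J\ge T+2$ and $J'=1$, an event whose probability tends to $1$ as $p\to1$. The first term has mean $\sum_{j\ge0}(1-p)p^j\nu(\theta+j)$. As $p\to1$, this tends to the average of $\nu$ over a period, which is at least $1/T$. The convergence is uniform in $\theta$, since the sum depends only on $\lfloor\theta\rfloor\in\{0,\ldots,T\}$. We fix $p<1$ such that $\EE[\Xi]\ge1/(2T)$ for all $\theta$ and both values of $\ell$.

Next we bound $\tau$, uniformly in large $n$. Put $\delta=p(1-p)$ and assume $n\ge12/\delta$. Let $B_t$ be the number of indices $0\le j<t$ with $(S_{2j},S_{2j+1})=(-1,1)$; it is binomial with parameters $t$ and $\delta$. Each such pair of steps contains a reversal. On $\{\tau>2t\}$ it also starts from $|\Theta_{2j}|>n-1$, so Lemma \ref{lem:step} gives
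\[
|\Theta_{2j+2}|\le\max(T+2,|\Theta_{2j}|-n+1)\le|\Theta_{2j}|-n/2.
\]
On this event, therefore, $0\le T+1+2t-nB_t/2$. For $t\ge T+1$ this forces $B_t\le6t/n\le\delta t/2$. By Chernoff's bound,
\begin{equation}\label{eq:tau}
\PP_\theta(\tau>2t)\le e^{-\delta t/8}\qquad(t\ge T+1).
\end{equation}

Finally we choose $n$. Suppose $\max(J,J')\le n/2$. By Lemma \ref{lem:step}, the chain makes $J$ repeats, a reversal from $\theta+J$, then $J'-1$ repeats, and a reversal from $-(Z(\theta+J)+J'-1)$. Throughout, $|\Theta_t|\le T+1+n/2\le n-1$. Hence $\tau=J+J'+1$ and $v_\ell(\sigma)=\Xi$. By \eqref{eq:cycle} and the Cauchy--Schwarz inequality,
\[
\EE_\theta|v_\ell(\sigma)-\Xi|\le C\,\EE_\theta[\tau^8]^{1/2}\,\PP(\max(J,J')>n/2)^{1/2}.
\]
By \eqref{eq:tau}, this tends to $0$ as $n\to\infty$, uniformly in $q$ and $\theta$. We take $n$ so large that it is at most $1/(4T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(ii)]
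Take $p$ and $n$ from Lemma \ref{lem:drift}, and fix a prime $q\ge5$. Let $H_\ell(\theta)=\max(0,-v_\ell(\theta))$ be the exponent of $\ell$ in the denominator of $\theta$. By \eqref{eq:cycle},
\[
0\le H_\ell(\Theta_\tau)\le\max\{H_\ell(\theta)-v_\ell(\sigma),\ C_n\tau^4\}.
\]
Thus $H_\ell(\Theta_\tau)^2\le(H_\ell(\theta)-v_\ell(\sigma))^2+C_n^2\tau^8$. Lemma \ref{lem:drift} now gives a constant $C'$ such that
\[
\EE_\theta[H_\ell(\Theta_\tau)^2]\le H_\ell(\theta)^2-\frac{H_\ell(\theta)}{2T}+C'\qquad(\theta\in I_q).
\]
Consider the chain on $I_q$ with transitions $\theta\mapsto\Theta_\tau$, started from a fixed state. Summing the last inequality shows that the Ces\`aro averages of its laws give $H_2+H_3$ a bounded mean. The sublevel sets of $H_2+H_3$ in $I_q$ are finite. So the averages are tight for the discrete topology, and any limit point $m_q$ is a stationary probability measure of this chain on $I_q$.

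When $\Theta_0\sim m_q$, we have $\Theta_\tau\sim m_q$ and $\EE[\tau]<\infty$. Consequently
\[
\frac1{\EE_{m_q}[\tau]}\,\EE_{m_q}\Big[\sum_{t<\tau}\ind_{\{\Theta_t\in\,\cdot\,\}}\Big]
\]
is a stationary law of \eqref{eq:Theta}, carried by $C_q$. If $\Theta$ has this law and $S$ is an independent score, then the law of $h(\Theta)+S$ is stationary for \eqref{eq:D}, and is also carried by $C_q$. The sets $C_q$ are countable and disjoint, and neither $b$ nor $p$ depends on $q$.
\end{proof}

\section{Singularity for the logistic function}\label{sec:logistic}

We now normalize $L=1$, so that $g(u)=u-a\tanh u$, and assume $a<1$. Then $f_\pm$ are increasing $1$-Lipschitz bijections. The function $\varphi=-\log g'$ is positive, even, bounded and Lipschitz, and it decreases on $[0,\infty)$. Let $\mu$ be the stationary law and put $\chi=\int\varphi\,d\mu$. For completeness, we prove the version of the entropy bound \cite{lyons,NSB} that we need.

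\begin{lemma}\label{lem:dim}
The law $\mu$ has no atoms, and is carried by a set of Hausdorff dimension at most $\log2/\chi$.
\end{lemma}

\begin{proof}
We have $\mu(\{u\})=p\,\mu(\{f_+^{-1}u\})+(1-p)\mu(\{f_-^{-1}u\})$. If there were atoms, the finite set of atoms of maximal mass would be invariant under $f_+^{-1}$. This is impossible, as $f_+^{-1}(u)<u$.

Let $D_0\sim\mu$. The chain is ergodic because $\mu$ is unique. Fix $\epsilon\in(0,\chi/2)$, and $r>0$ such that $|u-v|\le r$ implies $|\varphi(u)-\varphi(v)|\le\epsilon$. With probability tending to $1$, we have $|D_0|\le n$ and $\sum_{t<n}\varphi(D_t)\ge n(\chi-\epsilon)$. An orbit that starts within $r$ of $D_0$ stays within $r$ of $D_t$. On this event, the composition of the first $n$ maps therefore has derivative at most $e^{-n(\chi-2\epsilon)}$ on $[D_0-r,D_0+r]$.

Let $F_n$ be the closed $re^{-n(\chi-2\epsilon)}$-neighborhood of the images of $r\ZZ\cap[-n,n]$ under all $2^n$ compositions of $n$ maps $f_\pm$. We have shown that $\mu(F_n)=\PP(D_n\in F_n)\to1$. So $\limsup F_n$ has full measure. Since $F_n$ is a union of $O(n2^n)$ intervals of the stated radius, $\limsup F_n$ has dimension at most $\log2/(\chi-2\epsilon)$. Intersect these sets along a sequence $\epsilon\to0$.
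\end{proof}

From now on $a=0.9$ and $p=1/2$, and our goal is $\chi>0.696$. The function $G=|g|$ is even and convex. For $w\ge0$, put
\[
\gamma(w)=G(a+w)=w+\frac{1.8}{1+e^{1.8+2w}},\quad R(w)=G(a-w),\quad \psi(w)=\frac{\varphi(a+w)+\varphi(a-w)}2.
\]
Then $\gamma$ and its iterates are increasing and convex, while $R$ is convex and decreases on $[0,a]$. The points $c_k=\gamma^k(0)$ increase to infinity with decreasing gaps. We have $c_0=0$, and $c_1,\ldots,c_{11}$, rounded down to three decimals, are
\[
0.255,\ 0.417,\ 0.538,\ 0.634,\ 0.714,\ 0.782,\ 0.842,\ 0.896,\ 0.944,\ 0.988,\ 1.028.
\]
Let $W=G(D_0)$ with $D_0\sim\mu$. Given $W$, the variable $|D_1|$ equals $a+W$ or $|a-W|$, with probability $1/2$ each. Hence
\begin{equation}\label{eq:W}
\chi=\EE[\psi(W)],\qquad \Law(W)=\tfrac12\Law(R(W))+\tfrac12\Law(\gamma(W)).
\end{equation}
Let $W_0$ have the law of $R(W)$ conditioned on $W\le2a$, and put $W_k=\gamma^k(W_0)\in[c_k,c_{k+1}]$. Iterating \eqref{eq:W} gives the inequality between measures
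\begin{equation}\label{eq:mix}
\Law(W)\ge\PP(W\le2a)\sum_{k\ge0}2^{-k-1}\Law(W_k).
\end{equation}

\begin{lemma}\label{lem:mean}
We have $\PP(W>2a)<10^{-4}$ and $\EE[W_0]\ge0.13$.
\end{lemma}

\begin{proof}
Put $q_j=\PP(W>c_j)$. For $j\ge1$, \eqref{eq:W} gives
\[
q_j=\tfrac12q_{j-1}+\tfrac12\PP(W>2a+c_{j-1})\le\tfrac12(q_{j-1}+q_{j+2}),
\]
since $c_{j+2}-c_{j-1}\le3c_1<2a$. As $\frac12(\frac32+\frac49)<1$, the sequence $d_j=q_j-(2/3)^j$ satisfies $d_j<\frac12(d_{j-1}+d_{j+2})$. Also $d_0\le0$ and $d_j\to0$. It cannot have a positive maximum, so $q_j\le(2/3)^j$. The gaps after $c_{11}$ are smaller than $0.04$, so $c_{30}<1.8$. This proves the first claim.

Integrate $R\ind_{[0,2a]}$ against \eqref{eq:mix} and cancel the factor $\PP(W\le2a)$. By Jensen's inequality,
\[
\EE[W_0]\ge\sum_{k=0}^42^{-k-1}R(\EE[W_k]).
\]
Suppose that $\EE[W_0]<0.13$, so that $\EE[W_0]<0.51c_1$. Bounding $\gamma^k$ by its chord over $[0,c_1]$ gives $\EE[W_k]\le0.49c_k+0.51c_{k+1}$. We obtain:
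\[
\begin{array}{c|ccccc}
k&0&1&2&3&4\\\hline
\EE[W_k]\le&0.130&0.339&0.480&0.588&0.676\\
R(\EE[W_k])\ge&0.1877&0.1031&0.0627&0.0399&0.0257
\end{array}
\]
The weighted sum of the last row exceeds $0.1307$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:chi}
For $a=0.9$ and $p=1/2$, we have $\chi>0.696$.
\end{lemma}

\begin{proof}
With $y=\cosh2u$, we have
\[
\varphi(u)=\log\frac{y+1}{y-0.8},\qquad -\varphi'(u)=\frac{3.6\sinh2u}{(y+1)(y-0.8)},\qquad \varphi''(u)=\frac{7.2\,(y^2-y-0.2)}{(y+1)(y-0.8)^2}.
\]
On $[0,\infty)$, the function $\varphi''$ changes sign once, from negative to positive, and it is positive at $0.3$. We draw two consequences. First, the formula for $\psi$ defines an even convex function on $[-0.6,0.6]$, so $\psi$ is convex and increasing on $[0,0.6]\supset[0,c_3]$. Second, $-\varphi'\ge2.44$ on $[0.185,0.362]$, as one checks at the endpoints, and $-\varphi'\le0.40$ on $[1.438,\infty)$. Therefore $\psi'\ge1$ on $[0.538,0.715]\supset[c_3,c_5]$.

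By Lemma \ref{lem:mean} and Jensen's inequality, $\EE[W_k]\ge\gamma^k(0.13)$. To bound $\EE[\psi(W_k)]$, we use the convexity of $\psi$ for $k\le2$, the bound $\psi'\ge1$ for $k=3,4$, and the monotonicity of $\varphi$ together with $W_k\in[c_k,c_{k+1}]$ for $5\le k\le10$:
\[
\begin{array}{c|c|l}
k&\gamma^k(0.13)\ge&\text{lower bound for }\EE[\psi(W_k)]\\\hline
0&0.130&\psi(0.130)>0.594\\
1&0.333&\psi(0.333)>0.694\\
2&0.474&\psi(0.474)>0.816\\
3&0.582&\psi(0.538)+0.044>0.928\\
4&0.670&\psi(0.634)+0.036>1.032\\
5&&\{\varphi(0.186)+\varphi(1.683)\}/2>1.079\\
6,\ldots,10&&\{\varphi(0.130)+\varphi(1.930)\}/2>1.118
\end{array}
\]
With the weights $2^{-k-1}$, these bounds add up to
\[
\frac{0.594}2+\frac{0.694}4+\frac{0.816}8+\frac{0.928}{16}+\frac{1.032}{32}+\frac{1.079}{64}+\frac{31\cdot1.118}{2048}>0.6965.
\]
Since $\psi\ge0$, \eqref{eq:W} and \eqref{eq:mix} give $\chi>(1-10^{-4})\cdot0.6965>0.696$.
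\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:logistic}]
In our normalization, $a=2KL$. The bounded function $\varphi$ depends continuously on $a\in(0,1)$ in the uniform norm, and $\mu$ is weakly continuous in $(a,p)$ by Lemma \ref{lem:cont}. Hence $\chi>0.696$ in a neighborhood of $(a,p)=(0.9,1/2)$. Apply Lemma \ref{lem:dim} and note that $\log2/0.696<0.996$.
\end{proof}

\section{Singularity for other functions \texorpdfstring{$b$}{b}}\label{sec:generic}

Fix $K\in(0,1/L)$ and a probability measure $\nu$ with compact support in $(0,1)$. Put $\bar\mu_b=\int\mu_{K,b,p}\,\nu(dp)$, and write $|U|$ for Lebesgue measure. For $m\ge1$, define
\[
O_m=\{b\in\B_L:\ \bar\mu_b(U)>1-1/m\text{ for some open $U$ with }|U|<1/m\}.
\]

\begin{lemma}\label{lem:dense}
The set $O_m$ is open and dense in $\B_L$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:cont} and dominated convergence, $b\mapsto\bar\mu_b$ is weakly continuous, so $O_m$ is open. For density, we rescale so that $a=1$ and $L<2$. Fix $b\in\B_L$, and $\epsilon\in(0,1)$ so small that $(1-\epsilon)^2>|2p-1|$ on $\supp\nu$.

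\medskip\noindent\emph{Step 1: a piecewise affine approximation.}
Choose a rational $M>1$ such that $b>1-\epsilon$ and $b'<\epsilon$ on $[M,\infty)$. Let $\lambda=1-1/q$, with $q\ge3$ an integer. Every point of $[0,2]$ is within $1/q$ of a number $1\pm\lambda^k$ with $k\ge1$. Taking $q$ large, we can thus approximate $(1-\epsilon)b'$ uniformly on $[0,M]$, as closely as we wish, by a step function with rational breakpoints and values of this form. Let $b_1$ be its primitive, extended to be odd and constant on $[M,\infty)$. If the approximation is close enough, then
\[
0<b_1'<L\text{ on }(-M,M),\quad(1-\epsilon)^2<b_1(M)<1,\quad\|b_1-b\|_\infty\le3\epsilon,\quad\|b_1'-b'\|_\infty\le3\epsilon.
\]
In particular, $b_1$ is truncated. The function $g_1=\id-b_1$ has finitely many branches $u\mapsto\pm\lambda^ku+\beta$, with $\beta$ rational and $0\le k\le k_0$ for some $k_0$.

We now fix some constants. Choose $t_0\in(0,1)$ so small that $\vartheta=\{(1+t_0)/(1-t_0)\}^{k_0}$ has the following property: multiplying a slope of $g_1$ on $(-M,M)$ by any factor in $[1/\vartheta,\vartheta]$ changes it by less than $\epsilon$ and keeps it in $(1-L,1)$. Choose an integer $R$ with $\bar\mu_{b_1}((-R,R))>1-1/(2m)$. Put $\eta=t_0/(10m)$, and choose an integer $n>2Rm/\eta^2$.

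\medskip\noindent\emph{Step 2: a Riesz product.}
Let $Q_0\ge1$ be an integer such that $Q_0\lambda^j$, $Q_0\lambda^jM$ and $Q_0\lambda^j\beta$ are integers for $1\le j\le n$ and for all the intercepts $\beta$. Let $Q$ be a large integer. For $j\ge1$ and $0<t\le t_0$, define
\[
c_j(u)=\cos(2\pi QQ_0\lambda^ju),\qquad w_t=\prod_{j=1}^n(1+tc_j),\qquad F=\frac1n\sum_{j=1}^nc_j.
\]
The functions $c_1,\ldots,c_n$ are even, and are invariant under translation by $1/Q$, by $M$ and by each $\beta$. On a branch of $g_1$ with slope $\pm\lambda^k$, we therefore have $c_j\circ g_1=c_{j+k}$ for $1\le j\le n$. The product telescopes:
\begin{equation}\label{eq:telescope}
\frac{w_t\circ g_1}{w_t}=\prod_{j=1}^k\frac{1+tc_{n+j}}{1+tc_j}\in[1/\vartheta,\vartheta].
\end{equation}
This bound does not depend on $n$.

By the rational root theorem, a sum $\sum_{j=1}^nl_j\lambda^j$ with integers $|l_j|\le2<q$ vanishes only if every $l_j$ is zero. Expanding into exponentials, we see that the integrals of $w_t$, $c_jw_t$ and $c_ic_jw_t$ ($i\ne j$) over $[0,1]$ are the same as if the $n$ angles were independent and uniform. They equal $1$, $t/2$ and $t^2/4$. So under the probability measure $w_t(u)\,du$ on $[0,1]$, the $c_j$ are uncorrelated with mean $t/2$. By Chebyshev's inequality,
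\begin{equation}\label{eq:cheb}
\int_0^1\ind_{\{|F-t/2|>\eta\}}\,w_t\,du\le\frac1{n\eta^2}.
\end{equation}

The $2m$ sets $\{|F-t/2|\le\eta\}$, for $t=it_0/(2m)$ and $1\le i\le2m$, are disjoint. Fix one of these values of $t$ for which the set has $\bar\mu_{b_1}$-measure at most $1/(2m)$. Put
\[
E=(-R,R)\cap\{|F-t/2|>\eta\},\qquad h(u)=\int_0^uw_t(v)\,dv,\qquad U=h(E).
\]
Then $U$ is open, and \eqref{eq:cheb} gives
\begin{equation}\label{eq:small}
\bar\mu_{b_1}(E)>1-\frac1m,\qquad |U|=\int_Ew_t\,du\le\frac{2R}{n\eta^2}<\frac1m.
\end{equation}

\medskip\noindent\emph{Step 3: conjugation.}
The function $w_t$ is positive, even and periodic with mean $1$. Hence $h$ is an odd diffeomorphism with $\|h-\id\|_\infty\le1/Q$, and it commutes with the translations by $1$, by $M$ and by each $\beta$. Let
\[
g_2=h\circ g_1\circ h^{-1},\qquad b_2=\id-g_2.
\]
Outside $(-M,M)$, the map $g_1$ is a translation by an intercept, so $b_2=b_1$ there. Inside, away from the breakpoints,
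\[
g_2'(h(u))=g_1'(u)\,\frac{w_t(g_1(u))}{w_t(u)}.
\]
By \eqref{eq:telescope} and the choice of $t_0$, the derivative $b_2'$ stays in a compact subset of $(0,L)$ on $(-M,M)$, and $|b_2'\circ h-b_1'|\le\epsilon$. In particular, $b_2$ is truncated. Moreover $\|b_2-b_1\|_\infty\le2/Q$, and $b'$ is uniformly continuous. For large $Q$ we thus have
\[
\|b_2-b\|_\infty\le4\epsilon,\qquad\|b_2'-b'\|_\infty\le5\epsilon.
\]
Since $h$ commutes with unit translations, it conjugates both maps $g_1\pm1$ to $g_2\pm1$. By uniqueness, $\bar\mu_{b_2}$ is the image of $\bar\mu_{b_1}$ under $h$. So \eqref{eq:small} gives $\bar\mu_{b_2}(U)>1-1/m$.

\medskip\noindent\emph{Step 4: smoothing.}
Let $\zeta_s$ be a smooth even probability density supported in $[-s,s]$, and put
\[
b^{(s)}(u)=(b_2*\zeta_s)(u)+(1-b_2(M))\tanh(su).
\]
For small $s>0$, this function belongs to $\B_L$ and is within distance $10\epsilon$ of $b$. As $s\to0$, it converges to $b_2$ locally uniformly. By Lemma \ref{lem:cont}, $\bar\mu_{b^{(s)}}(U)>1-1/m$ for small $s$, so that $b^{(s)}\in O_m$.
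\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
A probability measure on $\RR$ is singular if and only if, for every $m$, it gives mass greater than $1-1/m$ to some open set of length less than $1/m$. Intersect the sets $O_m$ over all $m$, all rational $K\in(0,1/L)$, and the following countably many measures $\nu$: the Dirac masses at rational points of $(0,1)$, and the uniform laws on $[1/j,1-1/j]$ for $j\ge3$. By Lemma \ref{lem:dense}, we obtain a dense $G_\delta$ set. For $b$ in this set, each of the corresponding measures $\bar\mu_b$ is singular. Hence $\mu_{K,b,p}$ is singular for $\nu$-almost every $p$, which proves (i).

For a fixed $b$, the same criterion and Lemma \ref{lem:cont} show that the pairs $(K,p)$ for which $\mu_{K,b,p}$ is singular form a $G_\delta$ set. It is dense by (i), which proves (ii).
\end{proof}

We end with the example for arbitrary $N$. Its hypothesis can be met by a $C^\infty$ function $b$ whenever $1/2\le KL<1$.

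\begin{proposition}\label{prop:allN}
Assume \ref{A1}--\ref{A5}, with $N\ge2$ and binary scores. If $b$ has constant slope $1/(2K)$ on some open interval $J$, then $\pi$ is carried by a subset of $\Z_N$ of Hausdorff dimension at most $N-2$.
\end{proposition}

\begin{proof}
Games between players $1$ and $2$ act on $u=x^1-x^2$ by the $1$-Lipschitz maps $f_\pm$, and $f_+$ is equal to a constant $c$ on $J$. Let $z_0\in J$, and choose $z_k$ successively with $f_-(z_{k+1})=z_k$. Since $f_-$ is continuous and moves every point to the left, $z_k\to\infty$. For any $u$, the sequence $f_+^t(u)$ increases to infinity by steps tending to $0$. Its distance to $z_k$ therefore tends to $0$ as $k\to\infty$, and $f_-^kf_+^t(u)\in J$ for some $k$ and $t$.

The hyperplane $H=\{x\in\Z_N:x^1-x^2=c\}$ is thus reached with positive probability from every state, so $\pi(H)>0$. Let $H^*$ be the union of $H$ and its images under all finite compositions of the maps $\E_{i,j,\pm1}$. It is a countable union of Lipschitz images of $H$, so its dimension is at most $N-2$. Since $H^*$ is absorbing, $\pi(\,\cdot\mid H^*)$ is stationary. By uniqueness, $\pi(H^*)=1$.
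\end{proof}

\section{Conclusion and perspectives}\label{sec:conclusion}

For the class of functions $b$ considered in \cite{CT}, the condition for uniqueness can be relaxed from $KL<1$ to $KL\le1$ and no further. Full support cannot be strengthened to the existence of a density, either by restricting to the logistic function or by requiring $K$ to be small. Theorem \ref{thm:generic} concerns generic $C^1$ functions, and says nothing about the logistic function itself at small $K$. Our arguments leave the following questions unanswered.

\begin{itemize}
\item \emph{Three or more players.} Theorems \ref{thm:threshold}(ii) and \ref{thm:generic} use the fact that slopes commute in dimension one. We do not know whether either result holds for $N\ge3$.
\item \emph{Smooth examples of non-uniqueness.} The function in Section \ref{sec:multiple} has corners, and smoothing them destroys the invariant sets $C_q$. Can a smooth $b$ have several stationary distributions?
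\item \emph{The critical case.} At $KL=1$, our proof of uniqueness gives no rate. Does the exponential convergence of \cite{CT} hold there for every $b$ satisfying \ref{A2}?
\end{itemize}

\end{document}
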